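# No Phase Transition for Short Answers: Bayes-Optimal Iterative Inference for Crowdsourcing with Many Choices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Crowdsourcing systems recover true answers from redundant, unreliable responses, often by an iterative algorithm. Existing optimality guarantees for such algorithms begin above a threshold in the budget, and for binary tasks there are regimes where message passing falls short of the best estimator.

We prove that both obstacles disappear when wrong answers rarely coincide. Suppose each task is sent to $l$ random workers and the average workload is $r$. For short-answer questions, and for multiple-choice questions with at least $D_0(l,r)$ choices, belief propagation converges exponentially fast to the smallest error that any estimator can achieve. This holds for every $l\ge2$, every $r$, and every distribution of worker reliabilities, with constants independent of that distribution. The minimum error is continuous in the workload and the crowd, and we give an exact formula for it.

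**Keywords:** Crowdsourcing; Short-answer; Multiple-choice; Belief Propagation; Phase Transition

## 1. INTRODUCTION

Crowdsourcing platforms buy labels cheaply from workers of unknown reliability. Requesters compensate by giving each task to several workers and aggregating the responses. Majority voting ignores differences between workers, and the EM approach of Dawid and Skene [2] has few guarantees on sparse data. Karger, Oh and Shah [6] gave an iterative algorithm for binary tasks whose budget is optimal up to a constant factor.

Lee, Kim, Lee and Jung [9] extended that algorithm to $D$ choices, with short-answer questions as a main application. Their guarantee holds only above a phase transition in the degrees of the assignment. It also carries a factor $D-1$, and they treat short answers by cutting them into characters. This leaves two questions. Does the transition belong to the problem or to the algorithm? And what accuracy is actually possible when the answer space is large?

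One might expect more choices to make matters worse. Message passing can already be suboptimal for two choices [15], and in community detection new obstructions appear as the number of classes grows [5].

We prove the opposite for crowdsourcing. With short answers or sufficiently many choices, belief propagation (BP) is asymptotically Bayes-optimal at every budget and for every crowd (Theorem 1). This theorem concerns uniformly random assignment. For the regular assignment of [9], we obtain the same conclusion whenever $l=2$, the mean reliability is at least $\min(1/2,2/l)$, or the workload is large (Theorem 2).

The proof rests on a sign structure. If a short-answer task has two workers, a disagreement means only that they are not both correct. On a bipartite graph, all posterior covariances then have known signs, and the law of total variance bounds their sum at every budget. Three workers on a task destroy this structure. We recover the bound by comparing their tasks, through Fisher information, with a suitable two-worker system. A finite criterion turns the bound into exponential decay and carries it over to finite $D$.

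Section 1.1 reviews earlier work. Sections 2 and 3 give the model and the algorithm, and Section 4 describes applications. Section 5 states and proves the results, and Section 6 concludes.

### 1.1 Related Work

Liu, Peng and Ihler [11] introduced BP for crowdsourcing, and our algorithm is BP for the model of [9]. Our contribution is its analysis. Lin, Mausam and Weld [10] studied modeling and control for questions with unboundedly many answers.

The closest result is by Ok, Oh, Shin and Yi [14]. They prove that BP is optimal for binary tasks once $l$ exceeds a constant depending on the workload and the crowd, and they leave small $l$ open. Schmidt and Zdeborová [15] find crowds for which message passing is suboptimal in a dense limit of the binary model. We know of no earlier optimality theorem covering all budgets, workloads and crowds.

Like [14], we compare BP with an oracle that knows the boundary of a local tree. This method was developed for block models in [13, 1]. Yu and Polyanskiy [17] proved that the boundary is always irrelevant for two symmetric communities with side information. Gu and Polyanskiy [5] showed that this can fail for four or more.

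Several of our tools have precedents. The FKG inequality [4, 7] was used to exclude a spin-glass phase in the random field Ising model [8], and to show that extra observations reduce expected influences in that model [3]. Finite criteria for exponential decay appear in Simon's work [16]. Comparison of channels by $\chi^2$-information is studied by Makur and Polyanskiy [12].

## 2. SETUP

There are $m$ tasks and $n$ workers. Task $i$ is assigned to a set $\partial i$ of $l$ workers, and $\partial j$ denotes the tasks of worker $j$. The true answers $t_i$ are independent and uniform on $D$ choices. The reliabilities $p_j$ are independent with an arbitrary law $F$ on $[0,1]$, and we write $\mu=\mathbb E p_j$.

As in [9], each response $A_{ij}$ equals $t_i$ with probability $p_j$ and is otherwise uniform on the wrong choices. Short answers are the case $D=\infty$, in which true and wrong answers are independent draws from a law without atoms.

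We call $X_{ij}=\mathbf 1\{A_{ij}=t_i\}$ the *mark* of a response. The *pattern* $Z_i$ is the partition of $\partial i$ into classes of equal responses. A task is *split*, written $Z_i=*$, if all its responses differ.

By symmetry, the responses carry no information about marks beyond the patterns. The set $S$ of correct workers on a task is empty or is one of the classes. Writing $(a)_c$ for the falling factorial, a pattern $z$ with $c$ classes has likelihood

$$
Q(z\mid\emptyset)=\frac{(D-1)_c}{(D-1)^l},\qquad
Q(z\mid S)=\frac{(D-1)_{c-1}}{(D-1)^{l-|S|}}\quad(S\text{ a class of }z). \tag{1}
$$

It is zero for other $S$. For $D=\infty$ we take limits.

A *coincidence* occurs when two wrong responses to a task agree. Given the marks, its probability is at most $\varepsilon_D=\binom l2/(D-1)$. In the absence of a coincidence, any pattern other than $*$ determines all marks on the task.

The error of an estimator is $P_e(\hat t)=\frac1m\sum_i\mathbb P(\hat t_i\ne t_i)$. Let $P_m^*$ be its minimum over all estimators that know the assignment, the responses and $F$, with no limit on computation.

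## 3. ALGORITHM

### 3.1 Task Allocation

We let $m\to\infty$ with $ml/n\to r>0$, and consider two allocations.

* **Uniform allocation.** Each task independently selects $l$ distinct workers uniformly at random. Put $\hat r=r$.
* **Regular allocation.** The graph is drawn from the $(l,r)$-regular pairing model. Put $\hat r=r-1$.

In both cases, neighborhoods of fixed radius converge in law to a tree. A worker reached through one task has $\mathrm{Poisson}(r)$ further tasks in the first case and $r-1$ in the second.

### 3.2 Iterative Algorithm

The worker message $y_{j\to i}$ estimates the reliability of $j$ from its other tasks. The task message $x_{i\to j}(u)$ is the likelihood of $Z_i$ if the mark of $j$ is $u\in\{0,1\}$. The updates are

$$
x^{(k)}_{i\to j}(u)=\sum_{S:\ \mathbf 1\{j\in S\}=u}Q(Z_i\mid S)
\prod_{j'\in S\setminus j}y^{(k-1)}_{j'\to i}
\prod_{j'\in\partial i\setminus(S\cup j)}\bigl(1-y^{(k-1)}_{j'\to i}\bigr), \tag{2}
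$$

$$
y^{(k)}_{j\to i}=\frac{\int p\,\psi(p)\,dF(p)}{\int\psi(p)\,dF(p)},\qquad
\psi(p)=\prod_{i'\in\partial j\setminus i}\Bigl(p\,x^{(k)}_{i'\to j}(1)+(1-p)\,x^{(k)}_{i'\to j}(0)\Bigr). \tag{3}
$$

**Algorithm 1 (Belief propagation).**

1. Set every $y^{(0)}_{j\to i}=\mu$, and apply (2) and (3) for $k$ rounds.
2. For each task, give each set $S$ the score $Q(Z_i\mid S)\prod_{j\in S}y^{(k)}_{j\to i}\prod_{j\in\partial i\setminus S}(1-y^{(k)}_{j\to i})$.
3. Give each submitted answer the score of its class. Divide the score of $\emptyset$ equally among the other choices.
4. Output an answer $\hat t_i^{(k)}$ of highest score, breaking ties at random.

At most $l+1$ sets contribute to (2), and (3) uses only moments of $F$. One round therefore takes $O(m)$ arithmetic operations in expectation.

## 4. APPLICATIONS

The case $D=\infty$ models transcription of words, addresses and identification numbers. The decision rule is then simple: accept any answer given twice, and otherwise accept the answer of the worker with the largest message. In double entry, where $l=2$, this is an optimal way to settle disagreements without hiring a third worker.

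Large finite $D$ models classification into a large catalogue. In both cases the model assumes that mistakes are spread evenly. It does not cover misconceptions shared by many workers.

## 5. ANALYSIS OF ALGORITHMS

### 5.1 Quality of Workers

Two parameters describe how well a worker is checked by the others on a task:

$$
\gamma=(l-1)(1-\mu)^{l-2},\qquad g=\mathbb P\bigl(\mathrm{Bin}(l-1,\mu)\ge2\bigr).
$$

Exactly one co-worker is correct with probability $\gamma\mu$. With probability $g$ at least two are correct, and for $D=\infty$ the worker's mark is then revealed.

Consider the limiting tree rooted at a worker, who forms generation $0$. Each worker has $\mathrm{Poisson}(r)$ or $r-1$ child tasks, and each task has $l-1$ child workers. The mean number of child workers per worker is $b=\hat r(l-1)$. Give the root an additional mark $X$, on its parent task.

*Observing to depth $k$* means seeing the tree and its patterns down to the workers of generation $k$. The marks of those workers on their parent tasks are the *boundary marks*. Let $y_k$ be the conditional mean of $X$ given this observation. It is the message computed by Algorithm 1, since BP is exact on trees. Let $y_k^+$ be the conditional mean when the boundary marks are also revealed. Thus $y_0=\mu$ and $y_0^+=X$. Define

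$$
\delta_k=\mathbb E|y_k^+-y_k|. \tag{4}
$$

### 5.2 Bound on the Average Error Probability

**Theorem 1.** *For every $l\ge2$ and $R\ge1$ there are $D_0,C<\infty$ and $\rho<1$ with the following property. Under uniform allocation, for every $r\le R$, every $D_0\le D\le\infty$ and every $F$, the limit $P^*=\lim_mP_m^*$ exists, and for all $k$,*

$$
0\le\limsup_{m\to\infty}P_e(\hat t^{(k)})-P^*\le C\rho^k. \tag{5}
$$

**Theorem 2.** *Under regular allocation with $l,r\ge2$ and $0<\mu<1$, the same conclusion holds for every $F$ with mean $\mu$ in each of these cases:*

*(a) $\gamma\le1$; (b) $\gamma\mu\le g$; (c) $r\ge r_0(l,\mu)$.*

*The constants $D_0,C,\rho$ depend only on $l,r,\mu$.*

Case (a) includes $l=2$, and every $l$ when $\mu\ge1/2$. Case (b) includes $l\mu\ge2$, because $\mathrm{Bin}(l-1,\mu)$ is then at least as likely to equal $2$ as $1$.

**Corollary 1.** *Under the hypotheses of Theorem 1, $P^*$ is continuous in $(r,F)$, with the weak topology on $F$. For $D=\infty$,*

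$$
P^*=\mathbb P\bigl(\mathrm{Bin}(l,\mu)\le1\bigr)-\lim_{k\to\infty}\mathbb E\Bigl[\max_{j\le l}\ y_{k,j}\prod_{j'\ne j}(1-y_{k,j'})\Bigr], \tag{6}
$$

*where the $y_{k,j}$ are independent copies of $y_k$.*

*Proof.* On a fixed finite tree, the success probability of BP is a finite sum of maxima of polynomials in the moments of $F$. The law of the depth-$k$ tree is continuous in $r$ in total variation. So the limiting error after $k$ rounds is continuous, and by (5) it converges uniformly to $P^*$.

For $D=\infty$, every task with two correct responses is solved. The expectation in (6) is the probability that a task is split and the selected worker is correct. □

**Corollary 2.** *If $\mu>1/D$, as assumed in [9], then Theorems 1 and 2 hold with the moments of $F$ estimated from the responses.*

*Proof.* Put $\theta=(Dp-1)/(D-1)$. On each task of a worker, compare its response with that of one co-worker and record $(D\,\mathbf 1\{\text{they agree}\}-1)/(D-1)$. For $D=\infty$, take limits in both expressions. Given the worker's reliability, the record has mean $\theta\,\mathbb E\theta$.

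Average the product of $s$ records over workers with at least $s$ tasks. By the law of large numbers for local statistics of these graphs, the average converges in probability to $(\mathbb E\theta)^s\,\mathbb E\theta^s$. Since $\mathbb E\theta>0$, this consistently estimates every moment used by the algorithm.

On a fixed tree with patterns of positive probability, the scores are continuous in these moments. So with probability tending to one, the output maximizes the true score. Step 4 below applies to any such output. □

### 5.3 Proof of Theorem 1

We measure influence along chains of workers. Four lemmas about these chains imply the theorem. They are proved in Sections 5.4 and 5.5.

For a nonnegative $2\times2$ matrix $N$, let $\|N\|$ be the sum of its entries, and put $\omega(N)=|\det N|/\|N\|$, with $\omega(0)=0$. If $N(u,u')=\mathbb P(U=u,U'=u',\mathcal E)$ for binary variables $U,U'$ and an event $\mathcal E$, then

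$$
\omega(N)=\mathbb P(\mathcal E)\,|\mathrm{Cov}(U,U'\mid\mathcal E)|. \tag{7}
$$

The function $\omega$ is homogeneous of degree one, and it is at most both $\|N\|$ and $|\det N|^{1/2}$. It is also 1-Lipschitz in the entrywise $\ell^1$ norm. Indeed, each partial derivative of $\det N/\|N\|$ is, up to sign, a row sum times a column sum divided by $\|N\|^2$.

A *chain* of length $L$ is built as follows.

* It has workers $1,\dots,L$, and workers $s$ and $s+1$ share a task called *link* $s$.
* Worker $s$ has marks $U_s,U_s'$ on its left and right links. The end marks $U_1,U_L'$ are additional unobserved marks.
* Each of these workers also has $\mathrm{Poisson}(r)$ *side tasks*.
* The remaining workers on links and side tasks are *outer workers*. Each roots an independent tree. That tree is observed to some depth, and each of its boundary marks is revealed independently with some probability $\tau$.

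The depths may vary with the position $s$. The chain has *depth at least $h$* if all of them are at least $h$. The *side data* consist of all observations except the patterns of the links. Define

$$
M_s(u,u')=\mathbb P(U_s=u,U'_s=u'\mid\text{side data}),
$$
$$
T_s^z(u',u)=\mathbb P(\text{link }s\text{ has pattern }z\mid U'_s=u',U_{s+1}=u,\text{side data}).
$$

Matrices belonging to different workers or links are independent. Also

$$
\det M_s=\mathrm{Var}(p_s\mid\text{side data})\le\mathbb E[(1-p_s)^2\mid\text{side data}]=M_s(0,0).
$$

The *weight* of the chain is

$$
\Omega=\mathbb E\,\omega(M_1T_1^*M_2\cdots T_{L-1}^*M_L). \tag{8}
$$

The *pair model with load $\lambda$* is the case $l=2$, $D=\infty$, $r=\lambda$. In it, $T^*=H:=\begin{pmatrix}1&1\\1&0\end{pmatrix}$. Write $W_L(\lambda,h)$ for its chain weight when all depths equal $h$ and $\tau=0$. Write $W_L^+(\lambda,h)$ for the same weight with $\tau=1$.

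**Lemma 1 (finite criterion).** *Given $l$, $B\ge1$, $K$ and $h$, there are $D_1,C<\infty$ and $\rho<1$ with the following property. Suppose $D\ge D_1$ and $b\le B$, and that for some $L\le K$, every chain of length $L$ and depth at least $h$ satisfies $b^{L+1}\Omega\le1/2$. Then $\delta_k\le C\rho^k$ for all $k$.*

**Lemma 2 (stability).** *Let $\Omega_h$ be the weight of the length-$L$ chain with all depths equal to $h$ and $\tau=0$.*

*(i) Every chain of length $L$ and depth at least $h$ satisfies $|\Omega-\Omega_h|\le2L(b+l)\delta_h$.*

*(ii) Fix $l,L,h,B$. As $D\to\infty$, uniformly over $F$ and $b\le B$,*
$$
\Omega_h^{(D)}=\Omega_h^{(\infty)}+o(1),\qquad \bigl(\delta_h^{(D)}\bigr)^2\le\delta_h^{(\infty)}+o(1).
$$

**Lemma 3 (variance bound).** *For all $F,\lambda,h$,*
$$
\sum_{L\ge1}\lambda^{L-1}W_L^+(\lambda,h)\le\tfrac14 .
$$

**Lemma 4 (comparison).** *If $D=\infty$ and $\lambda\le r\gamma$, then every chain of length $L$ and depth at least $h$ satisfies*
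$$
b^{L-1}\Omega\le(r\gamma)^{L-1}W_L(\lambda,h).
$$

To prove the theorem, set $B=R(l-1)$ and $K=\lceil4B^2\rceil$.

**Step 1: the pair model.** We claim that there is an $h$ such that, for every $F$ and every $\lambda\le B$, some $L\le K$ satisfies

$$
\lambda^{L-1}W_L(\lambda,h)\le\frac1{8B^2}. \tag{9}
$$

Call $\lambda_0\le B$ *good* if, in the pair model, $\delta_k\to0$ uniformly over $F$ and $\lambda\le\lambda_0$. The value $1/2$ is good, since generation $k$ is nonempty with probability at most $2^{-k}$.

Suppose $\lambda_0$ is good. By Lemma 3, for each $F,\lambda,h$ some $L\le K$ has
$$
\lambda^{L-1}W_L^+(\lambda,h)\le\frac1{4K}\le\frac1{16B^2}.
$$
By Lemma 2(i), one sufficiently large $h$ then gives (9) for all $F$ and all $\lambda\le\lambda_0$.

Now take $\lambda_0\le\lambda\le\min(B,2^{1/K}\lambda_0)$, and use the $L$ that (9) supplies at $\lambda_0$. By Lemma 4 with $l=2$, chains of depth at least $h$ at load $\lambda$ satisfy
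$$
\lambda^{L+1}\Omega\le2B^2\lambda_0^{L-1}W_L(\lambda_0,h)\le\tfrac14 .
$$
By Lemma 1, $\min(B,2^{1/K}\lambda_0)$ is good. After finitely many repetitions $B$ is good, which proves the claim.

**Step 2: short answers with any $l$.** Apply Lemma 4 and (9) with $\lambda=r\gamma\le B$. For some $L\le K$, every chain of length $L$ and depth at least $h$ satisfies

$$
b^{L+1}\Omega\le\tfrac14 . \tag{10}
$$

Lemma 1 gives exponential decay of $\delta_k^{(\infty)}$, uniformly over $F$ and $r\le R$.

**Step 3: finitely many choices.** Choose $h'\ge h$ so that
$$
2K(B+l)B^{K+1}\bigl(\delta_{h'}^{(\infty)}\bigr)^{1/2}\le\tfrac18
$$
for all $F$ and $r\le R$. By Lemma 2 and (10), chains of the same length $L$ and depth at least $h'$ satisfy $b^{L+1}\Omega\le3/8+o(1)$ as $D\to\infty$, uniformly. Lemma 1 gives $\delta_k\le C\rho^k$ for all $D\ge D_0(l,R)$.

**Step 4: the assignment graph.** Fix $k$ and a task $i$. With probability tending to one, its neighborhood consists of $l$ disjoint trees of depth $k$. Let an oracle reveal their boundary marks. Given these marks and the responses to all other tasks, the $l$ marks on task $i$ are independent with means $y_{k,j}^+$.

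Replace these means by $y_{k,j}$. By coupling the marks, this changes the success probability of any decision rule by at most $\sum_j|y_{k,j}^+-y_{k,j}|$. After the replacement, every rule that outputs an answer of highest score is optimal. Hence, however ties are broken,
$$
P_m^*\le P_e(\hat t^{(k)})\le P_m^*+2l\delta_k+o(1).
$$
With random tie-breaking, $P_e(\hat t^{(k)})$ converges as $m\to\infty$, by local convergence. Since $\delta_k\to0$, the sequence $P_m^*$ also converges, and (5) follows. □

### 5.4 Proof of the Finite Criterion and Its Stability

For a link or side task, let $a_0$ and $a_1$ be the probabilities, given the outer trees, that none and exactly one of its outer workers are correct.

**Proof of Lemma 1.** We may assume $k\ge h+2$ and $D>l$. Reveal the boundary marks one at a time, in the order of independent uniform times in $[0,1]$. Revealing a binary variable $X'$ changes the conditional mean of $X$ by $2|\mathrm{Cov}(X,X')|$ in expected absolute value, where the covariance is conditional on what is already known.

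There are on average $b^k$ boundary marks. The path to a typical one is a chain of $k$ workers followed by one more link. Its outer trees at position $s$ have depth $k-s$, and $\tau$ is the time of the chosen mark. By (7),

$$
\delta_k\le2b^k\,\mathbb E\sum_{z_1,\dots,z_k}\omega\bigl(M_1T_1^{z_1}\cdots M_kT_k^{z_k}M_{k+1}\bigr), \tag{11}
$$

where $M_{k+1}=\mathrm{diag}(1-\mu,\mu)$. We bound this for each fixed $\tau$. Let $I=\{s:z_s\ne*\}$, and let $\eta\in(0,1)$ be chosen below.

*Paths with $|I|\ge\eta k$.* If $z\ne*$, all entries of $T^z$ except possibly one require a coincidence. Hence $|\det T^z|\le\varepsilon_D$. All other determinants have absolute value at most one, and there are at most $l^l$ patterns. Since $\omega\le|\det|^{1/2}$, these paths contribute at most

$$
2\bigl(B\,l^l\varepsilon_D^{\eta/2}\bigr)^k. \tag{12}
$$

*Cutting a path.* By (1), for some $c_D\le1$,

$$
T^*=c_D\begin{pmatrix}\kappa a_0+a_1&a_0\\a_0&0\end{pmatrix},\qquad\kappa=\frac{D-l}{D-1}. \tag{13}
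$$

Suppose both links of worker $s$ are split, with parameters $a_0$ and $a_0'$. By keeping only the term where both its marks are zero, we see that every entry of $T_{s-1}^*M_sT_s^*$ is at least $c_D^2\kappa^2a_0a_0'M_s(0,0)$. The absolute determinant of this matrix is $c_D^4a_0^2a_0'^2\det M_s$, which is at most $\kappa^{-2}$ times that lower bound. So for all nonnegative matrices $N,N'$,

$$
\omega(N\,T_{s-1}^*M_sT_s^*\,N')\le\kappa^{-2}\,\omega(N)\,\omega(N'). \tag{14}
$$

*Paths with $|I|<\eta k$.* Fix $I$. Designate workers $2+i(L+1)$ as separators, for
$$
0\le i\le n_0:=\lfloor(k-h-2)/(L+1)\rfloor .
$$
Between consecutive separators lies a chain of length $L$ and depth at least $h$. Call it *clean* if its links, and both links of each adjacent separator, are split. An element of $I$ spoils at most two of these chains. The number $n_1$ of clean chains is therefore at least $n_0-2\eta k$.

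Apply (14) at every separator adjacent to a clean chain. For each remaining piece that is not a clean chain, use $\omega(N)\le\|N\|$. Summed over the patterns of that piece, these norms total at most one. The clean chains are independent, so this $I$ contributes to (11) at most

$$
2\kappa^{-2k}\,b^{\,k-n_1(L+1)}\,2^{-n_1}
\le C'\Bigl(\kappa^{-2}(2B^{K+1})^{2\eta}\,2^{-1/(K+1)}\Bigr)^k,
$$

where $C'$ depends only on $B,K,h$. There are at most $(e/\eta)^{\eta k}$ such sets $I$.

Choose $\eta$ so small that $(e/\eta)^\eta(2B^{K+1})^{2\eta}2^{-1/(K+1)}<1$. Then choose $D_1$ so large that the inequality survives multiplication by $\kappa^{-2}$ and the base in (12) is at most $1/2$. □

**Proof of Lemma 2.** (i) Let $y$ be the conditional mean of an outer worker's mark given its observed tree. The boundary marks at depth $h$ separate the root from everything deeper, so $y$ is a conditional expectation of $y_h^+$. The observation also determines $y_h$. Jensen's inequality gives $\mathbb E|y-y_h|\le\delta_h$.

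Condition on the number of side tasks and on the outer trees. For a list $z$ of side-task patterns, let $N_z(u,u')$ be the probability that this list occurs, all links are split, and $(U_1,U'_L)=(u,u')$. By homogeneity, $\Omega=\mathbb E\sum_z\omega(N_z)$.

Changing one outer mean from $y$ to $y_h$ changes the array $(N_z)_z$ by at most $2|y-y_h|$ in $\ell^1$. The expected number of outer workers is at most $L(b+l)$. The Lipschitz property of $\omega$ proves (i).

(ii) Couple the two models using the same trees, reliabilities and marks. Their patterns agree unless a coincidence occurs. The expected number of tasks involved is bounded in terms of $l,L,h,B$, so this has probability $O(\varepsilon_D)$. The first assertion follows as in (i), with $z$ now listing the patterns of the outer trees too.

For the second, $\mathbb E(y_h^+-y_h)^2$ is the difference of two minimum mean squared errors for $X$. Each changes by $O(\varepsilon_D)$ under the coupling. Finally, $\delta_h^2\le\mathbb E(y_h^+-y_h)^2\le\delta_h$. □

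### 5.5 Proof of the Variance Bound and the Comparison

Throughout this section $D=\infty$. We use the FKG inequality in the following form [4, 7]. Suppose a probability density $\psi$, relative to a finite product of measures on $\mathbb R$, satisfies
$$
\psi(u\vee v)\,\psi(u\wedge v)\ge\psi(u)\,\psi(v).
$$
Then bounded increasing functions have nonnegative covariance. The condition on $\psi$ is preserved under products.

**Lemma 5.** *Take finitely many workers with independent reliabilities, not necessarily identically distributed. Divide them into two sides, and suppose each task has one worker from each side. Attach a minus sign to the reliabilities and marks on one side. Conditionally on the patterns and on any set of marks, any two signed variables have nonnegative covariance.*

*Proof.* The conditional density is a product of three kinds of factors: functions of one variable, a factor $p^X(1-p)^{1-X}$ for each mark, and a factor $1-XX'$ for each split task. The second kind satisfies the FKG condition in $(p,X)$, and hence in $(-p,-X)$. The third satisfies it in $(X,-X')$. □

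**Proof of Lemma 3.** Put $n$ workers on each side. Give each opposite pair a task independently with probability $\lambda/n$. Let $\sigma_j=\pm p_j$ be the signed reliabilities, and let $\mathcal D$ denote the graph and its patterns. The law of total variance gives

$$
\sum_{j,j'}\mathbb E\,\mathrm{Cov}(\sigma_j,\sigma_{j'}\mid\mathcal D)
=\mathbb E\,\mathrm{Var}\Bigl(\sum_j\sigma_j\Bigm|\mathcal D\Bigr)\le\frac{2n}{4}.
$$

So a uniformly chosen worker $o$ satisfies

$$
\mathbb E\sum_j\mathrm{Cov}(\sigma_o,\sigma_j\mid\mathcal D)\le\tfrac14. \tag{15}
$$

By Lemma 5, every term is nonnegative. Moreover, revealing an undetermined mark $X$ lowers a conditional covariance in expectation by
$$
\frac{\mathrm{Cov}(\sigma_o,X)\,\mathrm{Cov}(\sigma_j,X)}{\mathrm{Var}(X)}\ge0 .
$$
Thus (15) remains true if we reveal a set of marks in each term. The set may depend on $o$, $j$ and the graph.

Fix $K'$. Keep only the workers $j$ at distance $L-1<K'$ from $o$, and only the event that the ball of radius $K'+h+1$ around $o$ is a tree. Regard the path from $o$ to $j$ as a chain, and reveal the boundary marks of its outer trees at depth $h$. These marks separate it from the rest of the graph.

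If some link is not split, both its marks are known and the covariance vanishes. If all links are split, the covariance equals $|\mathrm{Cov}(U_1,U_L')|$.

As $n\to\infty$, the ball converges to a Poisson tree. This tree has on average $\lambda^{L-1}$ workers at distance $L-1$. On the path to a typical one, each worker has $\mathrm{Poisson}(\lambda)$ side tasks. By (7) and Fatou's lemma, $\sum_{L\le K'}\lambda^{L-1}W_L^+\le1/4$. Let $K'\to\infty$. □

To compare different kinds of task, define a *test* of a worker to be an observation, through an independent channel, of a fresh mark of that worker. If the observation has density $\alpha$ under mark $0$ and $\beta$ under mark $1$, its Fisher information is
$$
J(q)=\int\frac{(\beta-\alpha)^2}{(1-q)\alpha+q\beta},\qquad0<q<1.
$$

**Lemma 6.** *Let $p$ be a worker's reliability, and let $f,f'$ be bounded random variables. Suppose $\mathrm{Cov}(f,p)\mathrm{Cov}(f',p)\ge0$ under every reweighting of their joint law by a function of $p$. For tests that are independent of each other and of $(f,f')$ given $p$, put $\Psi=\mathbb E\,\mathrm{Cov}(f,f'\mid\text{tests})$.*

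*(i) Adding a test, or replacing a test by one with pointwise larger information, does not increase $\Psi$.*

*(ii) If $\nu J\ge\nu'J'$ pointwise, then $\mathrm{Poisson}(\nu)$ tests with information $J$ give no larger $\Psi$ than $\mathrm{Poisson}(\nu')$ tests with information $J'$.*

*Proof.* Conditioning on earlier tests reweights the law by a function of $p$. Let $q$ be the resulting mean of $p$. If $q\in\{0,1\}$, further tests change nothing. Otherwise, by Bayes' rule, one more test changes the mean of $f$ by
$$
\frac{(\beta-\alpha)\,\mathrm{Cov}(f,p)}{(1-q)\alpha+q\beta}.
$$
By the law of total covariance, it lowers the expected covariance by $J(q)\,\mathrm{Cov}(f,p)\,\mathrm{Cov}(f',p)$. This proves (i).

For (ii), use the two kinds of test at rates $\vartheta\nu$ and $(1-\vartheta)\nu'$. Differentiating the Poisson probabilities gives
$$
\frac{d\Psi}{d\vartheta}=-\mathbb E\bigl[(\nu J(q)-\nu'J'(q))\,\mathrm{Cov}(f,p)\,\mathrm{Cov}(f',p)\bigr]\le0.\qquad\square
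$$

**Proof of Lemma 4.** For a random message $y$, define
$$
\varphi(q)=\mathbb E\frac{y}{1-qy}.
$$
Write $\varphi_h^{\rm pair}$ for this function when $y$ is the message $y_h$ of the pair model with load $\lambda$.

*Information in one task.* A side task, together with its outer trees, is a test. Its outcomes are of three types.

* At least two co-workers are correct. The mark is revealed, which contributes $g/(q(1-q))$ to $J$.
* The worker agrees with exactly one co-worker. The likelihoods are $(0,a_1)$.
* The task is split. The likelihoods are $(a_0+a_1,a_0)$.

Summing the contributions gives
$$
qJ(q)=\frac g{1-q}+\mathbb E\,\frac{a_1}{1-q\,a_1/(a_0+a_1)},
$$
where the integrand is zero if $a_1=0$.

Let $y^{(j)}$ be the co-workers' messages, so that $a_1=\sum_jy^{(j)}\prod_{j'\ne j}(1-y^{(j')})$. Whenever the $j$th term is positive, $a_1/(a_0+a_1)\ge y^{(j)}$. The messages are independent with mean $\mu$, so

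$$
qJ(q)\ge\frac g{1-q}+\gamma\,\varphi(q). \tag{16}
$$

For $l=2$ this is the equality $qJ=\varphi$.

*Comparison of messages.* We show by induction on $h$ that every message of depth at least $h$, with any $\tau$, satisfies $\varphi\ge\varphi_h^{\rm pair}$. For $h=0$ this is Jensen's inequality. If it holds for $h$, then (16) and $\lambda\le r\gamma$ give

$$
rJ\ge\lambda J^{\rm pair}_h. \tag{17}
$$

Here $J$ belongs to a task whose outer trees have depth at least $h$, and $J_h^{\rm pair}(q)=\varphi_h^{\rm pair}(q)/q$.

Let $X$ be the root's mark, and let $X'$ be an independent Bernoulli($q$) variable. Apply Lemma 6(ii) with $f=f'=X$, under the law conditioned on $XX'=0$. If $y$ is the message produced by the tests, then
$$
(1-q\mu)\Psi=\mathbb E\frac{(1-q)\,y(1-y)}{1-qy}=\frac{1-q}{q}\bigl(\mu-(1-q)\varphi(q)\bigr).
$$
A smaller $\Psi$ thus means a larger $\varphi(q)$. This completes the induction, so (17) holds for every $h$.

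*Comparison of chains.* By (13), $T^*\ge a_0H$ entrywise and $|\det T^*|=a_0^2$. For a link, $\mathbb Ea_0=(1-\mu)^{l-2}$. By independence,

$$
b^{L-1}\Omega\le(\hat r\gamma)^{L-1}\,\overline\Omega,\qquad
\overline\Omega:=\mathbb E\,\omega(M_1HM_2\cdots HM_L). \tag{18}
$$

Put $\sigma_s=(-1)^sp_s$ and $\mathcal E=\{U_s'U_{s+1}=0\text{ for all }s<L\}$. By (7) and Lemma 5,
$$
\overline\Omega=\mathbb E\bigl[\mathbf 1_{\mathcal E}\,\mathrm{Cov}(\sigma_1,\sigma_L\mid\text{side data},\mathcal E)\bigr].
$$

Condition on $\mathcal E$ and on the side data of all chain workers except $s$. The side tasks of $s$ remain tests of $p_s$. Lemma 5 verifies the hypothesis of Lemma 6 for $f=\sigma_1$, $f'=\sigma_L$ and $p=p_s$.

By (17), replacing these side tasks by those of the pair model cannot decrease $\overline\Omega$. Doing this for each $s$ gives $\overline\Omega\le W_L(\lambda,h)$. □

### 5.6 Proof of Theorem 2

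Under regular allocation, each chain worker has $r-2$ side tasks. Lemmas 1 and 2 and inequalities (16) and (18) hold with the same proofs.

Put $B=b$. By Steps 2–4, it suffices to find $K$ and $h$, depending only on $l,r,\mu$, with the following property. For $D=\infty$ and each $F$ with mean $\mu$, some $L\le K$ satisfies

$$
(\hat r\gamma)^{L-1}\,\overline\Omega\le\frac1{4B^2} \tag{19}
$$

for all chains of length $L$ and depth at least $h$.

**Case (a).** For $\lambda\le\hat r$, redefine the pair model by keeping each task of the regular tree with probability $\lambda/\hat r$. Lemmas 1 and 2 apply to this tree with $b=\lambda$. A possibly deleted task is a test with information $(\lambda/\hat r)\varphi(q)/q$. So Lemma 6(i) can replace Lemma 6(ii) in the proof of Lemma 4. This compares pair models of different loads, and it compares the given model with the pair model of load $\hat r\gamma\le\hat r$.

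In Lemma 3, use thinned $r$-regular bipartite graphs whose girth tends to infinity. There are on average at least $\lambda^{L-1}$ workers at distance $L-1$. A path now has two more potential side tasks than a chain, one at each end. Reveal the co-workers' marks on them.

With probability at least $(1-\mu)^2$, independently of the chain, each of the two tasks is absent or has co-worker mark zero. They then carry no information about the chain. So Lemma 3 holds with bound $1/(4(1-\mu)^2)$. Step 1, on the range $\lambda\le\hat r$ and with $K=\lceil4B^2/(1-\mu)^2\rceil$, gives (19).

**Case (b).** Here $0<g<1$. Put $v_s=M_s(0,0)$. The event $\mathcal E$ holds if all even workers have both marks zero, and also if all odd workers do. Taking the geometric mean of these two bounds gives $\|M_1H\cdots HM_L\|\ge\prod_s\sqrt{v_s}$. Hence, reading $0/0$ as $0$,
$$
\overline\Omega\le\prod_s\mathbb E\frac{\det M_s}{\sqrt{v_s}} .
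$$

Drop the index $s$, and write $\bar p=1-p$ and $w=\mathbb E[\bar p\mid\text{side data}]$. For any positive function $a$ of the side data,
$$
\frac{\det M}{\sqrt v}=\frac{v-w^2}{\sqrt v}\le2(\sqrt v-w)\le\mathbb E\Bigl[\frac{\bar p^{\,2}}a+a-2\bar p\Bigm|\text{side data}\Bigr].
$$

Let $G\sim\mathrm{Bin}(r-2,g)$ count the side tasks with at least two correct co-workers. Let $G'$ count the worker's mistakes on those tasks. Both are observed, so we may take $a=(G'+1)/(G+1)$. The identity
$$
\mathbb E\frac1{1+\mathrm{Bin}(d,x)}=\frac{1-(1-x)^{d+1}}{(d+1)x}
$$
gives $\mathbb E[\bar p^{\,2}/a\mid p,G]\le\bar p$. Also $\mathbb E[a\mid p,G]=\bar p+p/(G+1)$. Therefore
$$
\hat r\gamma\,\mathbb E\frac{\det M}{\sqrt v}\le\hat r\gamma\mu\,\mathbb E\frac1{G+1}
=\frac{\gamma\mu}{g}\bigl(1-(1-g)^{\hat r}\bigr)<1 .
$$
Since also $\det M/\sqrt v\le1$, a sufficiently large $L$ gives (19).

**Case (c).** By (a), we may assume $l\ge3$, so $g>0$. Put $\gamma'=\gamma+g/(2\mu)$, which is at most $l-1$. Choose $\epsilon\in(0,1/2]$ with
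$$
\epsilon\gamma'\mu\le g/2,\qquad(1-\epsilon)^2\gamma'\ge\gamma .
$$
Put $\nu=(1-\epsilon)\hat r$. For $r\ge r_0(l,\mu)$, we have $\mathbb P(\mathrm{Poisson}(\nu)>r-2)\le\epsilon$. We compare with the Poisson pair model of load $\lambda=\nu\gamma'\le B$.

We claim that $\varphi_h^{\rm pair}\le\varphi+\epsilon\mu/(1-q)$ for every message of depth at least $h$ in the regular model. For $h=0$ this follows from Jensen's inequality. Suppose it holds for $h$. Since $\varphi\le\mu/(1-q)$, inequality (16) gives
$$
\lambda\varphi_h^{\rm pair}(q)\le\nu\Bigl(\gamma\varphi(q)+\frac g{1-q}\Bigr)\le\nu\,qJ(q).
$$

By Lemma 6(ii), we may replace a pair-model worker's tasks by $\mathrm{Poisson}(\nu)$ tasks of the regular model. With probability at least $1-\epsilon$, there are at most $r-2$ of these, and Lemma 6(i) applies. On the remaining event we use $\varphi\le\mu/(1-q)$. This proves the claim for $h+1$.

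The same replacement at each chain worker gives $W_L(\lambda,h)\ge(1-\epsilon)^L\,\overline\Omega$. Since $\hat r\gamma\le(1-\epsilon)\lambda$, inequality (9) yields
$$
(\hat r\gamma)^{L-1}\overline\Omega\le\frac{\lambda^{L-1}W_L(\lambda,h)}{1-\epsilon}\le\frac1{4B^2}.\qquad\square
$$

## 6. CONCLUSION

With short answers or sufficiently many choices, crowdsourcing under uniform allocation has no gap between iterative inference and the best possible estimator. This holds at every budget and for every crowd, and the minimum error varies continuously with the workload and the crowd.

Two limitations remain. The constant $D_0$ produced by the proof is very large, and we have not determined its true growth in $l$ and $r$. For exactly regular allocation, the case $l\ge3$ with $\mu<\min(1/2,2/l)$ and $r<r_0(l,\mu)$ is not settled in general.

## 7. REFERENCES

[1] E. Abbe, E. Cornacchia, Y. Gu, and Y. Polyanskiy. Stochastic block model entropy and broadcasting on trees with survey. *COLT*, 2021.

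[2] A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 28:20–28, 1979.

[3] A. El Alaoui, R. Eldan, R. Gheissari, and A. Piana. Fast relaxation of the random field Ising dynamics. arXiv:2311.06171.

[4] C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre. Correlation inequalities on some partially ordered sets. *Communications in Mathematical Physics*, 22:89–103, 1971.

[5] Y. Gu and Y. Polyanskiy. Uniqueness of BP fixed point for the Potts model and applications to community detection. *COLT*, 2023.

[6] D. R. Karger, S. Oh, and D. Shah. Budget-optimal task allocation for reliable crowdsourcing systems. *Operations Research*, 62:1–24, 2014.

[7] S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. *Journal of Multivariate Analysis*, 10:467–498, 1980.

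[8] F. Krzakala, F. Ricci-Tersenghi, and L. Zdeborová. Elusive spin-glass phase in the random field Ising model. *Physical Review Letters*, 104:207208, 2010.

[9] D. Lee, J. Kim, H. Lee, and K. Jung. Reliable multiple-choice iterative algorithm for crowdsourcing systems. *SIGMETRICS*, 2015.

[10] C. H. Lin, Mausam, and D. S. Weld. Crowdsourcing control: Moving beyond multiple choice. *UAI*, 2012.

[11] Q. Liu, J. Peng, and A. Ihler. Variational inference for crowdsourcing. *NIPS*, 2012.

[12] A. Makur and Y. Polyanskiy. Comparison of channels: Criteria for domination by a symmetric channel. *IEEE Transactions on Information Theory*, 64, 2018.

[13] E. Mossel, J. Neeman, and A. Sly. Belief propagation, robust reconstruction and optimal recovery of block models. *Annals of Applied Probability*, 26, 2016.

[14] J. Ok, S. Oh, J. Shin, and Y. Yi. Optimal inference in crowdsourced classification via belief propagation. arXiv:1602.03619.

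[15] C. Schmidt and L. Zdeborová. Dense limit of the Dawid–Skene model for crowdsourcing and regions of sub-optimality of message passing algorithms. arXiv:1803.04924.

[16] B. Simon. Correlation inequalities and the decay of correlations in ferromagnets. *Communications in Mathematical Physics*, 77:111–126, 1980.

[17] Q. Yu and Y. Polyanskiy. Ising model on locally tree-like graphs: Uniqueness of solutions to cavity equations. arXiv:2211.15242.
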